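# A Short Proof of the Classical and Bayesian Limit Theorems for State Space Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya (2020) state four limit theorems for state space stochastic differential equations (SDEs) with a stable latent process: posterior convergence at an exact exponential rate, consistency and asymptotic normality of the maximum likelihood estimator (MLE), and posterior normality. We derive all four from one factorization of the likelihood ratio, using Girsanov's theorem, Hölder's inequality and the Borel–Cantelli lemma. The posterior rate as printed is false for the marginal likelihood. We prove the corrected statement, and obtain the printed rate, by the same argument, for the functional that the original calculation evaluates.

**Keywords:** Asymptotic normality; Hölder's inequality; Kullback–Leibler divergence rate; Posterior consistency; Stochastic stability.

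## 1 Introduction

A continuous time state space model consists of two SDEs, one for a latent process $X$ and one for an observed process $Y$. Its likelihood is an average over latent paths and is seldom explicit. Large sample theory therefore usually rests on ergodicity of the filter. See Kutoyants (2004) and Gaudlitz and Gökalp (2026) for linear systems, Chigansky (2009) for hidden Markov chains, and Ekren and Nadtochiy (2024) for diffusions on a torus. On the Bayesian side, Shalizi (2009) gives general conditions for posterior convergence with dependent data, and Su and Mukherjee (2021) treat stationary models by large deviations.

Maitra and Bhattacharya (2020), henceforth MB, consider a time-inhomogeneous setting in which $X(t)\to0$. Theirs is the only treatment of it known to us. They bound the likelihood from both sides and seek almost sure asymptotic equivalents of the bounds. They then check Shalizi's seven conditions, using sieves and eighth moments, and seven further conditions of Schervish (1995).

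Our aim is a direct proof. We write the likelihood ratio exactly as a Gaussian shift likelihood times a conditional expectation. Hölder's inequality, with exponent close to one, shows that the second factor has no exponential growth or decay. Posterior convergence is then the convergence of $L^p$ norms to the $L^\infty$ norm. Completing a square in the same factorization leads to the other three theorems. No lemma of MB and no general theorem of asymptotic statistics is used.

MB's statements cannot all be proved as they stand. Ours differ from them as follows.

1. Their formula for the Kullback–Leibler rate contains a spurious term. We remove it in Theorem 1. Theorem 2 proves the printed formula for the functional that their calculation evaluates.
2. If the diffusion coefficient of $Y$ depends on $X$, the actual posterior need not have an exponential rate. In that case we prove an exponential upper bound. The other theorems allow this dependence.
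3. We make explicit three conventions that MB use without stating: the index $T$ is an integer, the drift-to-diffusion ratio of $Y$ is positive near $x=0$, and the parameter space for the MLE is an interval.

The first two changes, and the need for some condition like the last convention, are shown by examples satisfying all of MB's hypotheses.

The ingredients are classical. Le Cam and Yang (1988) study local asymptotic normality by conditioning a complete-data likelihood ratio. The change of measure is a variant of the reference measure of filtering theory (Kallianpur and Striebel, 1968). The $L^p$ argument goes back to Berk (1966), and the testing argument to Schwartz (1965). Using Hölder's inequality to discard a perturbation is standard in large deviations. Sections 7 and 8 follow the scheme of Ibragimov and Has'minskii (1981).

Section 2 describes the model, Section 3 states the results and Section 4 lists the assumptions. Section 5 contains the factorization, Sections 6–8 prove the theorems, and Section 9 concludes. The supplement derives our assumptions from MB's and gives the counterexamples.

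## 2 The state space SDE

### 2.1 True and postulated models

Let $W_Y,W_X$ be independent Wiener processes. Under the true law $P$, with non-random initial values,

$$
\begin{aligned}
dY(t)&=\phi_{Y,0}\,b_Y(Y(t),X(t),t)\,dt+\sigma_Y(Y(t),X(t),t)\,dW_Y(t),\\
dX(t)&=\phi_{X,0}\,b_X(X(t),t)\,dt+\sigma_X(X(t),t)\,dW_X(t).
\end{aligned}\tag{2.1}
$$

Here $\phi_{j,0}=\psi_j(\theta_0)$ for $j\in\{Y,X\}$, and the functions $\psi_j$ are known. The postulated model replaces $\phi_{j,0}$ by $\phi_j=\psi_j(\theta)$, where $\theta\in\Theta\subseteq\mathbb R^d$.

For $T=1,2,\dots$, we observe $Y$ on a window $[a_T,b_T]$ of length $\Delta=b_T-a_T\ge T$. Let $\mathcal F_T$ be the completed $\sigma$-algebra generated by these observations. Time integrals without limits are over the window, and we often suppress $T$. Put

$$
\delta_j=\phi_j-\phi_{j,0},\qquad r_j(t)=b_j/\sigma_j\ \text{ evaluated along the path}.
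$$

We may assume $r_X\ge0$, by absorbing its sign into $\sigma_X$ and $dW_X$. The pair $(X,W_X)$ remains independent of $W_Y$.

### 2.2 The likelihood ratio

As in MB, the parameter enters only through the Girsanov factors on the window, so the law at time $a_T$ is the true one. The postulated law $P_\theta$ thus has $P$-density

$$
\Lambda(\theta)=\Lambda_Y\Lambda_X,\qquad
\Lambda_j=\exp\Big(\delta_j\int r_j\,dW_j-\frac{\delta_j^2}{2}\int r_j^2\,dt\Big).
$$

The ratio of the marginal densities of the data, and the posterior for a prior $\pi$, are

$$
R_T(\theta)=E[\Lambda(\theta)\mid\mathcal F_T],\qquad
\pi(A\mid\mathcal F_T)=\frac{\int_AR_T\,d\pi}{\int_\Theta R_T\,d\pi}.\tag{2.2}
$$

We compute conditional expectations from regular conditional distributions, so that our inequalities hold simultaneously in $\theta$.

## 3 Overview of the main results

Conditions (C1)–(C4) and the constants $K_Y,K_X>0$ are introduced in Section 4. With the conventions above, they follow from MB's hypotheses.

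### 3.1 Posterior convergence

Define

$$
h(\theta)=\tfrac12K_Y\delta_Y^2,\qquad h(A)=\operatorname*{ess\,inf}_{\theta\in A}h(\theta),\qquad J(A)=h(A)-h(\Theta),
$$

where the essential infimum is with respect to $\pi$. The following is the corrected form of MB's Theorems 1 and 12.

**Theorem 1.** *Assume (C1)–(C3), and let $A$ be measurable with $\pi(A)>0$.*

*(a) If $\sigma_Y$ does not depend on $x$, then $h(\theta)=\lim_T\Delta^{-1}E[-\log R_T(\theta)]$, and*

$$
\lim_{T\to\infty}\Delta^{-1}\log\pi(A\mid\mathcal F_T)=-J(A)\quad\text{almost surely}.
$$

*(b) Let $\sigma_Y$ be arbitrary. If $\theta_0$ is in the support of $\pi$ and $\psi_Y,\psi_X$ are continuous at $\theta_0$, then $\limsup_T\Delta^{-1}\log\pi(A\mid\mathcal F_T)\le-J(A)$ almost surely.*

*In either case, $\pi(A\mid\mathcal F_T)\to0$ almost surely if $h(A)>h(\Theta)$.*

Part (a) allows $\theta_0\notin\Theta$ and unbounded $\Theta$. It needs neither MB's moment condition on the prior nor their extra condition on $A$.

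The rate printed in MB simplifies to

$$
h^\sharp(\theta)=h(\theta)-K_X\phi_{X,0}\delta_X .
$$

To obtain it, they substitute the true dynamics into the Girsanov factors, hold $W_Y$ fixed, and average over $W_X$ as a Wiener process (their Section S-4). This evaluates

$$
L_T^\sharp(\theta)=E\Big[\exp\sum_j\Big\{\Big(\phi_j\phi_{j,0}-\frac{\phi_j^2}2\Big)\int r_j^2\,dt+\phi_j\int r_j\,dW_j\Big\}\ \Big|\ W_Y\Big].\tag{3.1}
$$

It is not the marginal likelihood, because the density of $X$ relative to the driftless law is integrated against a law that already has a drift. For this functional their theorem holds as printed.

**Theorem 2.** *Assume (C1)–(C3) and that $\psi_Y$ is bounded, as it is under MB's hypotheses. For arbitrary $\sigma_Y$, the conclusions of Theorem 1(a) hold with $h$ replaced by $h^\sharp$ and $R_T(\theta)$ replaced, also in (2.2), by $L_T^\sharp(\theta)/L^\sharp_T(\theta_0)$.*

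### 3.2 Consistency and asymptotic normality of the MLE

Let $\hat\theta_T$ be any measurable maximizer of $R_T$, and put $\mathcal I=K_Y\psi_Y'(\theta_0)^2$. The next result corresponds to MB's Theorems 13 and 14.

**Theorem 3.** *Under (C1)–(C4), $\hat\theta_T\to\theta_0$ almost surely, and $\sqrt\Delta(\hat\theta_T-\theta_0)\to N(0,\mathcal I^{-1})$ in law.*

### 3.3 Posterior normality

The two normalizations below are those of MB's Theorems 6 and 16.

**Theorem 4.** *Assume (C1)–(C4), and let $\pi$ have a density $p$ that is continuous and positive at $\theta_0$. Let $\mathcal I_T$ be either $\mathcal I$ or $-\Delta^{-1}(\log R_T)''(\hat\theta_T)$. Then the posterior density of $\Psi_T=\sqrt{\Delta\mathcal I_T}\,(\theta-\hat\theta_T)$ converges in probability to the standard normal density, uniformly on compact sets.*

## 4 Regularity conditions

### 4.1 Assumptions on the coefficients and on stability

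**(C1)** The equations have unique strong solutions, and $\sigma_Y>0$. For each $x$, the function $\sigma_Y$ is locally Lipschitz and of linear growth in $y$, locally uniformly in $t$.

**(C2)** There are constants $K_Y,K_X>0$ and a continuous function $w\ge0$ such that $e_j=r_j-\sqrt{K_j}$ and $D=\int w(X(t))\,dt$ satisfy

$$
|e_j(t)|+e_j(t)^2\le w(X(t)),\qquad \limsup_{T\to\infty}E\,e^{cD}<\infty\quad\text{for every }c>0 .
$$

### 4.2 Assumptions on the parameterization

**(C3)** The functions $\psi_Y,\psi_X$ are measurable, and $\psi_X$ is bounded.

**(C4)** The set $\Theta\subset\mathbb R$ is compact, with $\theta_0$ in its interior. The $\psi_j$ are continuous, and twice continuously differentiable near $\theta_0$, with $\psi_Y'(\theta_0)\ne0=\psi_X'(\theta_0)$. Also, $\psi_Y(\theta)\ne\psi_Y(\theta_0)$ for $\theta\neq\theta_0$.

Below, $T$ is sufficiently large, and $C$ denotes constants independent of $T$ and of $\theta$ in the range considered. By (C2), $\int r_j^2dt\le K_j\Delta+CD$. Novikov's criterion therefore gives $E\Lambda_X=1$ and $E[\Lambda_Y\mid X,W_X]=1$, which justifies Section 2.2.

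### 4.3 Relation to the assumptions of MB

The sign convention is that $\sigma_Y>0$ and that $b_Y\ge0$ on some strip $|x|\le x_0$. MB rely on it when their Lemma 8 replaces $r_Y$ by $+\sqrt{K_Y}$. For continuous coefficients it is only a normalization. Indeed, their (H3) keeps $b_Y/\sigma_Y$ away from zero on such a strip, and constant signs can be absorbed into $\psi_Y$ and $W_Y$.

With this convention, (C1) is part of their setup, and (C3) follows from their (H11)(v).

**Lemma 5.** *MB's hypotheses (H1)–(H10) and (H11)(i), (v) imply (C2) and the boundedness of $\psi_Y$.*

The proof is in Section S-1.

Finally, MB's (H14) requires $K_Y\nabla\psi_Y\nabla\psi_Y^{\top}$ to be positive definite in the interior of $\Theta$. This matrix has rank at most one, so $d=1$ and $\psi_Y'\neq0$. On an interval, $\psi_Y$ is then strictly monotone. Hence (H11)–(H14) imply (C4).

## 5 Asymptotic approximation of the likelihood ratio

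Call a sequence of random variables $G=G_T\ge0$ *moderate* if $\limsup_TEe^{G}<\infty$. Then $P(G>2\log T)=O(T^{-2})$, so that

$$
G=O(\log T)\ \text{ almost surely},\qquad EG=O(1).\tag{5.1}
$$

In particular $G/\sqrt\Delta\to0$ almost surely and in $L^1$.

### 5.1 An exact factorization

Put

$$
s_j=\delta_j\sqrt{K_j\Delta},\qquad N_j=\frac{W_j(b_T)-W_j(a_T)}{\sqrt\Delta},\qquad H=D+\sum_j\Big|\int e_j\,dW_j\Big|,
$$

$$
Z=\frac1{\sqrt\Delta}\Big(\int\frac{dY}{\sigma_Y}-\phi_{Y,0}\sqrt{K_Y}\,\Delta\Big)=N_Y+\frac{\phi_{Y,0}}{\sqrt\Delta}\int e_Y\,dt .\tag{5.2}
$$

The variable $Z$ is $\mathcal F_T$-measurable even if $\sigma_Y$ depends on $x$, because along the path $\sigma_Y=(d\langle Y\rangle/dt)^{1/2}$ for almost every $t$.

**Lemma 6.** *For every $c>0$, the sequences $cH$ and $c|Z|$ are moderate, and $Z\to N(0,1)$ in law. Moreover,*

$$
R_T(\theta)=e^{s_YZ-s_Y^2/2}\,m_T(\theta),\qquad m_T(\theta)=E\big[e^{s_XN_X-s_X^2/2+\rho}\mid\mathcal F_T\big],\tag{5.3}
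$$

*where $\rho$ is a quadratic polynomial in $(\delta_Y,\delta_X)$ with no constant term and with coefficients bounded by $CH$.*

**Proof.** For a continuous local martingale $S$ started at zero, the Cauchy–Schwarz inequality and the exponential supermartingale give $Ee^{\pm cS}\le(Ee^{2c^2\langle S\rangle})^{1/2}$. The two martingales in $H$ have $\langle S\rangle\le D$. Together with (C2) and (5.2), this proves the first sentence.

Substituting $r_j=\sqrt{K_j}+e_j$ and (5.2) into $\Lambda(\theta)$ gives (5.3), with

$$
\rho=\sum_j\Big\{\delta_j\int e_j\,dW_j-\delta_j^2\int\Big(\sqrt{K_j}\,e_j+\frac{e_j^2}2\Big)dt\Big\}-\delta_Y\phi_{Y,0}\sqrt{K_Y}\int e_Y\,dt.\qquad\blacksquare
$$

### 5.2 Bounds for the latent factor

The next inequality is the key step. It requires no independence.

**Lemma 7.** *If $N$ is standard normal, $U$ is any random variable, $s\in\mathbb R$ and $q\ge2$, then*

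$$
\big|\log E\,e^{sN-s^2/2+U}\big|\le\frac{s^2+\log Ee^{q|U|}}{q}.
$$

**Proof.** The variable $F=e^{sN-s^2/2}$ satisfies $(EF^p)^{1/p}=e^{(p-1)s^2/2}$. Hölder's inequality with $p=q/(q-1)$, and its reverse form with $p=q/(q+1)$, give

$$
e^{-s^2/(2q+2)}\big(Ee^{-qU}\big)^{-1/q}\le E[Fe^U]\le e^{s^2/(2q-2)}\big(Ee^{qU}\big)^{1/q}.\qquad\blacksquare
$$

Let $\Theta_M=\{\theta\in\Theta:|\delta_Y|\le M\}$. On this set $|\rho|\le CH$ and $|s_j|\le C\sqrt\Delta$.

**Lemma 8.** *Fix $M$, $q\ge2$ and $\eta>0$. Each of the following holds on $\Theta_M$, for some moderate $G$ not depending on $\theta$:*

$$
|\log m_T|\le s_X^2/q+G\qquad\text{if }\sigma_Y\text{ does not depend on }x;\tag{5.4}
$$

$$
\log m_T\le \eta s_X^2/2+G\qquad\text{for arbitrary }\sigma_Y;\tag{5.5}
$$

$$
\log m_T\ge -s_X^2/2-(1+|s_X|)G\qquad\text{for arbitrary }\sigma_Y.\tag{5.6}
$$

**Proof.** For (5.4), let $dQ=e^\omega dP$, where

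$$
\omega=-\phi_{Y,0}\int e_Y\,dW_Y-\frac{\phi_{Y,0}^2}2\int e_Y^2\,dt .
$$

By Novikov's criterion, $Q$ is a probability measure. Put $dB=dW_Y+\phi_{Y,0}e_Y\,dt$. Under $Q$, the increments of $(B,W_X)$ on the window form a planar Wiener process independent of the past, and

$$
dY=\sigma_Y(Y,t)\big(\phi_{Y,0}\sqrt{K_Y}\,dt+dB\big).
$$

By (C1), the observed path is a function of $Y(a_T)$ and the increments of $B$. Hence $N_X$ is standard normal under $Q(\cdot\mid\mathcal F_T)$. Bayes' formula reads

$$
m_T=\frac{E_Q[e^{s_XN_X-s_X^2/2+\rho-\omega}\mid\mathcal F_T]}{E_Q[e^{-\omega}\mid\mathcal F_T]},
$$

where $|\rho|+|\omega|\le CH$. Apply Lemma 7 to the numerator, and with $s=0$ to the denominator. This gives (5.4) with $G=\log E_Q[e^{qCH}\mid\mathcal F_T]$. This $G$ is moderate, since the Cauchy–Schwarz and Jensen inequalities give

$$
Ee^G=E_Q[e^{-\omega}e^G]\le E_Qe^{2qCH}\le Ee^{(2q+1)CH}.
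$$

For (5.5), use $s_XN_X\le(1+\eta)s_X^2/2+N_X^2/(2+2\eta)$ and take

$$
G=\log E\big[e^{N_X^2/(2+2\eta)+CH}\mid\mathcal F_T\big].
$$

It is moderate by Hölder's inequality with exponent $1+\eta/2$. Finally, (5.6) is Jensen's inequality, with $G=E[\,|N_X|+CH\mid\mathcal F_T]$. $\blacksquare$

## 6 Convergence of the posterior distribution

### 6.1 Large values of $\psi_Y$

The following lemma is needed only if $\psi_Y$ is unbounded. By Lemma 5, it can be skipped under MB's hypotheses.

**Lemma 9.** *For every $k>0$ there is an $M$ such that, almost surely, $\int_{\Theta\setminus\Theta_M}R_T\,d\pi\le e^{-k\Delta}$ for all large $T$.*

**Proof.** Let $\Gamma=\{|Z|\le\sqrt\Delta\}$ and $\Gamma'=\{D>\sqrt{K_Y}\Delta/4\}$. By Girsanov's theorem,

$$
Z=N'+s_Y+\Delta^{-1/2}(\delta_Y+\phi_{Y,0})\int e_Y\,dt,
$$

with $N'$ standard normal under $P_\theta$. If $|\delta_Y|>M\ge|\phi_{Y,0}|$, then on $\Gamma\setminus\Gamma'$ we have $|N'|\ge(M\sqrt{K_Y}/2-1)\sqrt\Delta$. For large $M$, this has $P_\theta$-probability at most $e^{-(k+1)\Delta}$.

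The event $\Gamma'$ depends only on $X$, and $\Lambda_X\le e^{s_XN_X+CH}$. Hence

$$
P_\theta(\Gamma')=E[\Lambda_X1_{\Gamma'}]\le e^{C\Delta}P(\Gamma')^{1/2}\le e^{-(k+1)\Delta}
$$

for large $T$, by Markov's inequality and (C2) with $c$ large. Since $\Gamma\in\mathcal F_T$, Fubini's theorem gives

$$
E\Big[1_\Gamma\int_{\Theta\setminus\Theta_M}R_T\,d\pi\Big]=\int_{\Theta\setminus\Theta_M}P_\theta(\Gamma)\,d\pi\le2e^{-(k+1)\Delta}.
$$

By (5.1), $\Gamma$ occurs for all large $T$. Markov's inequality and the Borel–Cantelli lemma finish the proof. $\blacksquare$

### 6.2 Proof of Theorem 1

(a) By (5.3) and (5.4),

$$
\sup_{\Theta_M}\big|\Delta^{-1}\log R_T+h\big|\le\frac{C|Z|}{\sqrt\Delta}+\frac Cq+\frac G\Delta ,
$$

with $C$ independent of $q$. Let $T\to\infty$ and then $q\to\infty$. By (5.1), the left side tends to zero almost surely and in $L^1$. The $L^1$ convergence identifies $h$ as the Kullback–Leibler rate.

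For large $M$ we have $\pi(A\cap\Theta_M)>0$ and $h(A\cap\Theta_M)=h(A)$, because $h>K_YM^2/2$ outside $\Theta_M$. The $L^\Delta(\pi)$ norm of $e^{-h}1_{A\cap\Theta_M}$ tends to its $L^\infty(\pi)$ norm. Hence, almost surely,

$$
\Delta^{-1}\log\int_{A\cap\Theta_M}R_T\,d\pi\to-h(A).\tag{6.1}
$$

By Lemma 9 with $k>h(A)$, we may replace $A\cap\Theta_M$ by $A$. Subtracting the same limit for $A=\Theta$ proves (a).

(b) By (5.5) with $\eta\downarrow0$, and by (5.6), almost surely and uniformly on $\Theta_M$,

$$
-h-\tfrac12K_X\delta_X^2-o(1)\le\Delta^{-1}\log R_T\le-h+o(1).
$$

The upper bound and Lemma 9 give $\limsup\Delta^{-1}\log\int_AR_T\,d\pi\le-h(A)$. The lower bound, on small neighbourhoods of $\theta_0$, gives $\liminf\Delta^{-1}\log\int_\Theta R_T\,d\pi\ge0$. Since $h(\Theta)=0$, this proves (b). $\blacksquare$

### 6.3 Proof of Theorem 2

Put $t_j=\phi_j\sqrt{K_j\Delta}$. The exponent in (3.1) equals

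$$
\sum_j\big(K_j\phi_j\phi_{j,0}\Delta+t_jN_j-t_j^2/2\big)+U,\qquad|U|\le CH .
$$

Given $W_Y$, the variable $N_Y$ is fixed and $N_X$ is standard normal. Apply Lemma 7 conditionally, noting that $\log E[e^{qCH}\mid W_Y]$ is moderate. Letting $T\to\infty$ and then $q\to\infty$ gives

$$
\Delta^{-1}\log L_T^\sharp(\theta)\to K_Y\big(\phi_Y\phi_{Y,0}-\phi_Y^2/2\big)+K_X\phi_X\phi_{X,0},
$$

uniformly on $\Theta\cup\{\theta_0\}$, almost surely and in $L^1$. Subtracting the value at $\theta_0$ leaves $-h^\sharp(\theta)$. Conclude as in (6.1). $\blacksquare$

## 7 Consistency and asymptotic normality of the MLE

This section proves Theorem 3.

### 7.1 Strong consistency

By dominated convergence, $R_T$ is continuous on the compact set $\Theta$, so a maximizer exists. By (C4), both ratios $\delta_j/(\theta-\theta_0)$ extend continuously to $\Theta$, and the one for $j=Y$ never vanishes. So there are $\eta,\kappa>0$ with

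$$
\eta s_X^2\le s_Y^2/2,\qquad s_Y^2/8\ge\kappa\Delta(\theta-\theta_0)^2 .
$$

Insert (5.5) and $s_YZ\le s_Y^2/8+2Z^2$ into (5.3). This gives

$$
\log R_T(\theta)\le 2Z^2+G-\kappa\Delta(\theta-\theta_0)^2\qquad(\theta\in\Theta).\tag{7.1}
$$

Since $R_T(\hat\theta_T)\ge R_T(\theta_0)=1$, the variable $\hat u=\sqrt\Delta(\hat\theta_T-\theta_0)$ satisfies $\kappa\hat u^2\le2Z^2+G$. By (5.1), $\hat\theta_T\to\theta_0$ almost surely, and $\hat u$ is bounded in probability.

### 7.2 Asymptotic normality

Put $\zeta=\sqrt{K_Y}\,\psi_Y'(\theta_0)Z$, so that $\zeta\to N(0,\mathcal I)$ in law.

**Lemma 10.** *For every $M$, the function*

$$
\varepsilon_T(u)=\log R_T(\theta_0+u/\sqrt\Delta)-\zeta u+\mathcal Iu^2/2
$$

*tends to zero in probability in the norm of $C^2[-M,M]$.*

**Proof.** By (C4), the following functions of $u$ all have $C^2$ norm $O(\Delta^{-1/2})$:

$$
\delta_Y,\qquad\delta_X,\qquad s_X,\qquad s_Y-\sqrt{K_Y}\psi_Y'(\theta_0)u .
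$$

Hence the exponent in $m_T$ has norm at most $C\Delta^{-1/2}V$, where $V=1+|N_X|+H$. Its exponential differs from $1$ by at most $C\Delta^{-1/2}e^{CV}$ in norm. Since $Ee^{CV}$ is bounded, we may differentiate under the conditional expectation, and $E\|m_T-1\|_{C^2}=O(\Delta^{-1/2})$. Now use (5.3). $\blacksquare$

For large $M$, both $\hat u$ and $\zeta/\mathcal I$ lie in $[-M,M]$ with probability close to one. On that event, comparing the likelihood at these two points gives

$$
\tfrac12\mathcal I(\hat u-\zeta/\mathcal I)^2\le2\sup_{|u|\le M}|\varepsilon_T(u)| .
$$

This and the convergence of $\varepsilon_T''$ show that, in probability,

$$
\hat u-\zeta/\mathcal I\to0,\qquad-\Delta^{-1}(\log R_T)''(\hat\theta_T)\to\mathcal I.\tag{7.2}
$$

The first limit completes the proof of Theorem 3. $\blacksquare$

## 8 Asymptotic posterior normality

**Proof of Theorem 4.** The posterior density of $u=\sqrt\Delta(\theta-\theta_0)$ is proportional to $f_T(u)=R_T(\theta)p(\theta)/p(\theta_0)$, taken to be zero outside $\Theta$. Put $g_T(u)=e^{\zeta u-\mathcal Iu^2/2}$. By Lemma 10, $f_T-g_T\to0$ in probability, uniformly on compact sets.

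Choose $\epsilon>0$ such that $p(\theta)\le2p(\theta_0)$ for $|\theta-\theta_0|\le\epsilon$. By (7.1),

$$
\int_{|u|>M}f_T\,du\le e^{2Z^2+G}\Big(2\int_{|u|>M}e^{-\kappa u^2}du+\frac{\sqrt\Delta\,e^{-\kappa\epsilon^2\Delta}}{p(\theta_0)}\Big).
$$

The right side tends to zero in probability as $T\to\infty$ and then $M\to\infty$. So does $\int_{|u|>M}g_T\,du$, because $\zeta$ is bounded in probability. Thus $\int|f_T-g_T|\,du\to0$ in probability, while $\int g_T\,du\ge\int e^{-\mathcal Iu^2/2}du>0$.

Consequently the posterior density of $u$ differs from the $N(\zeta/\mathcal I,\mathcal I^{-1})$ density by $o_P(1)$, uniformly on compact sets. Since $\Psi_T=\sqrt{\mathcal I_T}(u-\hat u)$, the theorem follows from (7.2). $\blacksquare$

## 9 Summary and discussion

All four limit theorems follow from (5.3). The posterior rate requires only that $\log m_T=o(\Delta)$, which Hölder's inequality supplies. The other results require only an upper bound on $m_T$ and its behaviour within $O(\Delta^{-1/2})$ of $\theta_0$. An almost sure asymptotic equivalent of the likelihood, which is the main technical step in MB, is never needed. Stability is used only under the true law.

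We have not treated discontinuous coefficients that violate the sign convention. Nor have we treated MB's extensions to random effects and to discretely sampled data.

# Supplementary Material

## S-1 Proof of Lemma 5

We use the following parts of MB's hypotheses. As in their proofs, expectations are taken with $W_Y,W_X$ Wiener processes. We have $X(0)\neq0$, since otherwise (H4) gives $X\equiv0$ and $r_X$ is undefined.

- By (H3) and (H7), there are positive constants with $K_{j,1,T},K_{j,2,T}\to K_j$ such that, for $t\le b_T$,
$$K_{j,1,T}(1-\alpha_{j,1}x^2)\le b_j^2/\sigma_j^2\le K_{j,2,T}(1+\alpha_{j,2}x^2).$$
- Their stability assumption, (1.5) and (H8), is that $|X(t)|\le\xi\lambda(t)$, with $\xi$ a finite random variable and $\lambda>0$. By (H9), $\ell_T=\int\lambda^2dt\to0$.
- Hypothesis (H10) bounds $E\exp(\nu_\theta+c_\theta\xi^2+S_\theta)$ uniformly in $T$ and $\theta\in\Theta\cup\{\theta_0\}$, where

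$$
\begin{aligned}
S_\theta&=\phi_Y\int e_Y\,dW_Y+\phi_X\int r_X\,dW_X,\\
c_\theta&=\ell_T\sum_j\big(\phi_j\phi_{j,0}K_{j,2,T}\alpha_{j,2}+\tfrac12\phi_j^2K_{j,1,T}\alpha_{j,1}\big),\\
\nu_\theta&=\Delta\sum_j\big\{\phi_j\phi_{j,0}(K_{j,2,T}-K_j)-\tfrac12\phi_j^2K_{j,1,T}\big\}+\tfrac12\Delta K_Y\phi_Y^2 .
\end{aligned}
$$

The exponential is their ratio $\tilde Z_{U,T,\theta}/\hat L_T(\theta)$ written out.

Letting $T\to\infty$ in the first item gives $|r_j^2-K_j|\le CX^2$. Where $r_j\ge0$, both $\sqrt{K_j}|e_j|$ and $e_j^2$ are at most $|r_j^2-K_j|$. Where $r_Y<0$, we have $|X|>x_0$ and $|e_Y|+e_Y^2\le C(1+X^2)$. So we may take $w(x)=Cx^2$, and then $D\le C\ell_T\xi^2$.

Fix $T$, and choose $\theta$ with $c_\theta>0$. The choice $\theta_0$ works unless $\phi_{Y,0}=\phi_{X,0}=0$. In that case any $\theta\ne\theta_0$ works, by the identifiability assumption (H11)(i). (We ignore the trivial case $\Theta=\{\theta_0\}$.)

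For $\tau>0$, both $\exp(c_\theta\xi^2+S_\theta)$ and $\exp(-\tau S_\theta-\tau^2\langle S_\theta\rangle/2)$ are integrable. Hence so is their weighted geometric mean

$$
\exp\Big\{\frac{\tau}{1+\tau}\Big(c_\theta\xi^2-\frac\tau2\langle S_\theta\rangle\Big)\Big\}.
$$

For this fixed $T$, the bracket $\langle S_\theta\rangle$ is at most a constant times $1+\xi^2$. Taking $\tau$ small gives $Ee^{c_0\xi^2}<\infty$ for some $c_0>0$. Since $\ell_T\to0$, (C2) follows.

Now $ES_\theta=0$ for every $\theta$. By Jensen's inequality, $\nu_\theta+c_\theta E\xi^2$ is therefore bounded above on $\Theta$. Its terms in $\phi_X$ are bounded, by (H11)(v). The rest is a quadratic in $\phi_Y$ with leading coefficient

$$
\tfrac12\big\{\Delta(K_Y-K_{Y,1,T})+\ell_TK_{Y,1,T}\alpha_{Y,1}E\xi^2\big\}.
$$

This is positive, because the first item at $x=0$ gives $K_{Y,1,T}\le K_Y$. Thus $\psi_Y$ is bounded. $\blacksquare$

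## S-2 Counterexamples to the uncorrected statements

Let $g(x)=x/(1+x^4)$, and let $\chi:[0,\infty)\to[0,1]$ be continuous. Take

$$
b_X=-2g,\qquad\sigma_X=-g,\qquad X(0)=1,\qquad b_Y=\sigma_Y=2+\chi(t)\tanh x,
$$

$$
\Theta=[-1,1],\quad\theta_0=0,\quad\psi_Y(\theta)=\theta,\quad\psi_X(\theta)=1-\theta^4,\quad a_T=T^{10},\quad\Delta=T .
$$

Let $\pi$ be uniform and $A=[1/2,1]$. Then $K_Y=1$, $K_X=4$ and $e_Y=e_X=0$.

### S-2.1 Verification of MB's hypotheses

Conditions (H1)–(H7) and (H11)–(H14) are immediate, with $K_{j,k,T}=K_j$ and with the $\alpha_{j,k}$ as small as we please. Their extra condition on $A$ holds because their sieves equal $\Theta$.

Let $V(x,t)=x^2e^{t+x^4/2}$. When $X$ has drift $\phi b_X$, its space-time generator sends $V$ to $(3-4\phi-g')V$. Since $g'\ge-1$, this is nonpositive for $\phi\ge1$. Thus (H8) holds with $p=2$, $\gamma(t)=\sqrt{1+t}$ and $\lambda(t)=(1+t)^{-1/4}$.

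Separating the cases $x^2\le e^{-t/2}$ and $x^2>e^{-t/2}$ shows that $\sqrt{1+t}\,x^2\le1+\log^+V(x,t)$. Let $\xi=\sup_t|X(t)|/\lambda(t)$. The maximal inequality for nonnegative supermartingales gives

$$
P(\xi^2>1+y)\le e^{1/2-y}\qquad(y\ge0).\tag{S.1}
$$

The same bound holds for any time-dependent drift coefficient $\phi\ge1$.

Since $\ell_T\le T^{-4}$ and $e_Y=0$, (H9) holds with $k_0=1$ and the sequence $1/T$.

If the $\alpha_{j,k}$ are small, each ratio in (H10) has the form $e^{c\xi^2}e^{t_XN_X-t_X^2/2}$ with $|c|\le1/2$. The second factor is the density that changes the drift coefficient on the window to $1+\phi_X\ge1$. So (S.1) gives (H10).

### S-2.2 The printed rate is incorrect

Take $\chi\equiv0$. Then $Y$ does not involve $X$, and

$$
R_T(\theta)=\exp\big(\theta\sqrt\Delta N_Y-\theta^2\Delta/2\big).\tag{S.2}
$$

MB's integral formula for the likelihood gives the same ratio, because its latent factor integrates to one. The Kullback–Leibler rate is $\theta^2/2$, whereas $h^\sharp(\theta)=\theta^2/2+4\theta^4$. Hence $\Delta^{-1}\log\pi(A\mid\mathcal F_T)\to-1/8$, while the printed formula gives $-3/8$.

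### S-2.3 No rate need exist when $\sigma_Y$ depends on $x$

The windows are disjoint, so we may take $\chi=0$ on the even ones and $\chi=1$ on the odd ones. For even $T$, (S.2) still holds.

For odd $T$, the quadratic variation of $Y$ reveals $X$ on the window. Since $X$ is a stochastic exponential, it never vanishes, and so the increments of $W_X$ and $W_Y$ are revealed too. Thus $R_T=\Lambda$, and $\Delta^{-1}\log R_T\to-\theta^2/2-2\theta^8$ uniformly along odd $T$.

Consequently $\Delta^{-1}\log\pi(A\mid\mathcal F_T)$ tends to $-1/8$ along even $T$ and to $-1/8-1/128$ along odd $T$. Neither the posterior rate nor the Kullback–Leibler rate exists.

### S-2.4 A disconnected parameter space

Take $\chi\equiv0$, and adjoin $[2,3]$ to $\Theta$, with $\psi_Y(\theta)=\theta-5/2$ and $\psi_X=0$ there. Hypotheses (H1)–(H14) still hold. Whenever $\theta\in[-1/2,1/2]$ maximizes the likelihood, so does $\theta+5/2$. Hence there is an inconsistent MLE.

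## References

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 51–58.

Chigansky, P. (2009). Maximum likelihood estimator for hidden Markov models in continuous time. *Stat. Inference Stoch. Process.* 12, 139–163.

Ekren, I. and Nadtochiy, S. (2024). Consistency of MLE in partially observed diffusion models on a torus. arXiv:2412.03380.

Gaudlitz, S. and Gökalp, H. M. (2026). Parameter estimation in a fully coupled partially observed Ornstein–Uhlenbeck process. arXiv:2606.30443.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Kallianpur, G. and Striebel, C. (1968). Estimation of stochastic systems: arbitrary system process with additive white noise observation errors. *Ann. Math. Statist.* 39, 785–801.

Kutoyants, Yu. A. (2004). *Statistical Inference for Ergodic Diffusion Processes.* Springer.

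Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

Maitra, T. and Bhattacharya, S. (2020). On classical and Bayesian asymptotics in state space stochastic differential equations. *Braz. J. Probab. Stat.* 34, 629–657. Numbering follows arXiv:1507.06128.

Schervish, M. J. (1995). *Theory of Statistics.* Springer.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074.

Su, L. and Mukherjee, S. (2021). Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894.
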